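# Cellwise Shrinkage and Characterizations of the Dirichlet Process

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Say that a random probability measure shrinks on a finite partition if, whatever the cell counts, the predictive probability of each cell lies between its prior mean and its observed frequency. When the prior means are rational, we show that these inequalities force all cells to be shrunk by a common factor. Rationality cannot be dropped. We then give three characterizations. A random probability measure with diffuse mean shrinks on every partition if and only if it is a Dirichlet process with a random total mass in $[0,\infty]$. A normalized homogeneous random measure with independent increments is a Dirichlet process as soon as it shrinks on one partition with at least four cells and positive rational prior means. If its mean is diffuse, it is also enough that the predictive probability of a set, given its count, equal the prior mean whenever the observed frequency does.

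Key words: Bayesian non-parametrics, credibility, Dirichlet process, grouped data, normalized random measure with independent increments, predictive distribution

## 1. Introduction

James, Lijoi & Prünster (2006) compared the Dirichlet process with the other normalized homogeneous random measures with independent increments (normalized HRMIs). They found that all these priors have the same mean and correlations, but that only the Dirichlet process is conjugate. They also computed the predictive distribution given grouped data, which is a ratio of integrals. This formula raises a simple question. Is the prediction still a compromise between the prior guess and the data, in the sense that it lies between the two? This paper answers the question for normalized HRMIs and for arbitrary priors, under the assumptions on the prior guess stated below.

Let $\tilde P$ be a random probability measure on $\mathbb R$ with prior guess $P_0=\mathbb E[\tilde P]$. Given $\tilde P$, let $X_1,X_2,\dots$ be independent with law $\tilde P$. A *grouping* is a Borel partition $C_1,\dots,C_m$ with $m\ge2$ and $p_i:=P_0(C_i)>0$ for all $i$. It is *rational* if all the $p_i$ are rational. Put $x_i=\tilde P(C_i)$. If the first $n$ observations have counts $\mathbf n=(n_1,\dots,n_m)$, the predictive probability of $C_i$ is
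$$\hat p_i(\mathbf n)=\frac{\mathbb E[x_i\,x^{\mathbf n}]}{\mathbb E[x^{\mathbf n}]},\qquad x^{\mathbf n}=\prod_j x_j^{n_j}.$$
We say that $\tilde P$ *shrinks* on the grouping if
$$\min\{p_i,n_i/n\}\le\hat p_i(\mathbf n)\le\max\{p_i,n_i/n\}\tag{1}$$
for every $i$ and every $\mathbf n$ of positive probability with $n\ge1$.

By a normalized HRMI we mean $\tilde P=\xi/\xi(\mathbb R)$, where $\xi$ has independent increments and
$$\mathbb E[e^{-s\xi(B)}]=e^{-aP_0(B)\psi(s)},\qquad \psi(s)=\int_0^\infty(1-e^{-sv})\,\nu(\mathrm dv)<\infty,$$
with $a>0$ and $\nu(\mathbb R^+)=\infty$.

The classical predictive characterizations of Dirichlet priors prescribe the form of the prediction. Regazzini (1978) and Lo (1991) assume that it is linear in the empirical distribution, and James *et al.* (2006) prove their theorem by reducing conjugacy to this assumption. Linearity is also the hypothesis of Diaconis & Ylvisaker (1979) for exponential families. Johnson's sufficientness postulate restricts the statistics on which a prediction may depend (Zabell, 1982). See Fortini & Petrone (2024) and Lijoi *et al.* (2026) for recent surveys. Condition (1) makes neither kind of assumption: each cell may have its own weight, depending arbitrarily on all the counts.

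Betweenness has been studied in parametric models. Chambers & Healy (2012) relate it to symmetry and unimodality in a scalar location problem. Xie *et al.* (2013) call its failure the discrepant posterior phenomenon. Chen *et al.* (2020) analyse this phenomenon in Gaussian and binomial models. They note that it occurs for some linear functional unless the prior mean, the estimate and the posterior mean are collinear. In (1), only the $m$ cell probabilities are constrained. We know of no earlier characterization of a non-parametric prior by such inequalities.

Section 2 shows that, on a rational grouping, (1) nevertheless forces collinearity. Section 3 contains the characterizations of the Dirichlet process. All proofs are deferred to the appendices.

## 2. Shrinkage on a single grouping

Fix a grouping and set
$$K(x)=\sum_i p_i\log(p_i/x_i).$$
With respect to the Haldane measure $\mathrm dx_1\cdots\mathrm dx_{m-1}/(x_1\cdots x_m)$, the Dirichlet law with parameter $\theta p$ has density proportional to $e^{-\theta K}$. For $0<r<\infty$, let $H_r$ be the Haldane measure restricted to $\{K\le r\}$ and normalized. Put $H_0=\delta_p$ and $H_\infty=\sum_ip_i\delta_{e_i}$, where $e_1,\dots,e_m$ are the unit vectors.

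**Theorem 1**

*For any random probability measure $\tilde P$ and any rational grouping, the following are equivalent.*

*(i) $\tilde P$ shrinks on the grouping.*

*(ii) For each $\mathbf n\neq0$ of positive probability there is $Z(\mathbf n)\in[0,1]$ such that*
$$\hat p_i(\mathbf n)=\{1-Z(\mathbf n)\}\,p_i+Z(\mathbf n)\,\frac{n_i}{n}\qquad\text{for all } i.$$

*(iii) The law of $x$ is a mixture of the $H_r$, $0\le r\le\infty$.*

Data-dependent weights as in (ii) are familiar from the Dirichlet mixtures of Good (1965). The substance of the theorem is that, for $m\ge3$, no prior can shrink every cell while using different weights for different cells. This is not a general feature of Bayesian updating. Independent normal means, with independent normal priors of unequal variances, satisfy the analogue of (i) but not that of (ii).

The proof shows that (1) makes the prior density invariant under $m$ non-linear reflections of the simplex. For three equiprobable cells, their linearizations generate a group of order only six. The reflections themselves have dense orbits on every level curve of $K$, because the $i$th one distorts volume in a direction given by the sign of $1-2p_i$. The same sign governs the skewness formula of James *et al.* (2006).

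The arithmetic assumption is needed.

**Proposition 1**

*Let $m\ge3$. Suppose that there are $c,\kappa>0$ such that $|k-np_i|\ge cn^{-\kappa}$ for all $i$ and all integers $k$ and $n\ge1$, as is the case for almost every $p$. Then some law of $x$, with mean $p$ and a smooth positive density, satisfies (i) but not (ii).*

*Example.* Let $P_0$ be diffuse and let $N_n$ be the number of distinct values among $X_1,\dots,X_n$. For a normalized HRMI, $\mathbb E[\tilde P(B)^n]=\mathbb E[P_0(B)^{N_n}]$. For the normalized $\frac12$-stable process,
$$\mathbb P(N_n=k)=\binom{2n-k-1}{n-1}2^{k+1-2n}$$
(Pitman, 2003). If $P_0(B)=1/3$, the first four moments of $\tilde P(B)$ are therefore $1/3$, $2/9$, $19/108$ and $97/648$. Given that exactly one of three observations falls in $B$, the predictive probability of $B$ is
$$\frac{13/648}{7/108}=\frac{13}{42}<\frac13 .$$
The prior guess and the data agree on $1/3$, yet the prediction moves away from it.

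## 3. Characterizations of the Dirichlet process

For $0<\theta<\infty$, let $\mathscr D_\theta$ be the law of the Dirichlet process with parameter $\theta P_0$. Let $\mathscr D_0$ be the law of $\delta_X$ with $X\sim P_0$, and let $\mathscr D_\infty$ be the point mass at $P_0$. Our first characterization assumes nothing about how $\tilde P$ is constructed.

**Theorem 2**

*Let $\mathcal C_1,\mathcal C_2,\dots$ be rational groupings, each refining the previous one. Suppose that their numbers of cells tend to infinity and that they generate the Borel sets up to $P_0$-null sets. Then $\tilde P$ shrinks on every $\mathcal C_l$ if and only if its law is $\int\mathscr D_\theta\,\pi(\mathrm d\theta)$ for some probability $\pi$ on $[0,\infty]$. In that case it shrinks on every grouping.*

The theorem applies to every diffuse $P_0$, by taking the dyadic quantile intervals. It also applies to every discrete $P_0$ with infinitely many atoms, all of rational mass. The passage from theorem 1 to theorem 2 is analogous to Schoenberg's (1938) passage from spherical laws to normal scale mixtures.

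With independent increments, one grouping is enough. The analogy is now with Maxwell's characterization of the normal law.

**Theorem 3**

*Let $\tilde P=\xi/\xi(\mathbb R)$, where $\xi$ is a random measure with independent increments, not necessarily homogeneous, and $0<\xi(\mathbb R)<\infty$ almost surely. If $\tilde P$ shrinks on a rational grouping with $m\ge4$ cells, then the vector of cell masses is either constant or Dirichlet distributed. If, moreover, $\tilde P$ is a normalized HRMI, then it is a Dirichlet process.*

The last result drops the inequalities. It shows that the anomaly in the example occurs for every non-Dirichlet normalized HRMI with a diffuse prior guess.

**Theorem 4**

*A normalized HRMI with diffuse $P_0$ is a Dirichlet process if and only if*
$$\mathbb P\Big(X_{n+1}\in B\;\Big|\;\sum_{j=1}^n\delta_{X_j}(B)=k\Big)=\frac kn\tag{2}$$
*whenever $0<k<n$ and $P_0(B)=k/n$.*

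*Example (continued).* For the normalized $\frac12$-stable process and $P_0(B)=1/2$, the variable $\tilde P(B)$ has the beta law with parameters $(1/2,1/2)$. The process therefore shrinks on $\{B,B^c\}$, so the last assertion of theorem 3 is false for two cells.

## 4. Concluding remarks

Among normalized HRMIs with a diffuse prior guess, giving up conjugacy also means giving up the guarantee that grouped-data predictions lie between the prior guess and the data. Outside this class, only randomization of the total mass of a Dirichlet process keeps that guarantee on all groupings.

Two questions remain open. We do not know whether three cells suffice in theorem 3, although theorem 1 covers that case. Nor have we described all shrinking priors on a single irrational grouping.

## Appendix A

### Reflections of the simplex

Identify the open simplex with $\mathbb R^m/\mathbb R(1,\dots,1)$ through $x_i=p_ie^{u_i}/\sum_jp_je^{u_j}$. The Haldane measure becomes the Lebesgue measure $\mathrm du$, and $K$ is strictly convex both in $u$ and in $x$. Write $\partial_i=\partial/\partial u_i$, $d_i=x_i-p_i$ and $b_i=n_i-np_i$. Then $\sum_i\partial_i=0$ and
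$$\partial_iK=d_i,\qquad \partial_ix^{\mathbf n}=(n_i-nx_i)x^{\mathbf n},\qquad x^{\mathbf n}=p^{\mathbf n}e^{-nK+\langle b,u\rangle}.\tag{3}$$

For $0<q<1$ put $\bar q=1-q$ and $f_q(L)=(1-e^{-qL})/(1-e^{-L})$, with $f_q(0)=q$. Then
$$1-f_q(L)=f_{\bar q}(-L)=e^{-qL/2}\,\frac{\sinh(\bar qL/2)}{\sinh(L/2)},\tag{4}$$
$$t_q(L):=\operatorname{logit}f_q(L)=\frac L2-\log\frac{\sinh(\bar qL/2)}{\sinh(qL/2)}.\tag{5}$$
Hence $t_q'=(1-\beta_q)/2$, where $\beta_q(L)=\bar q\coth(\bar qL/2)-q\coth(qL/2)$. The derivative of $z\coth z$ lies in $(0,1)$ for $z>0$. It follows that $|\beta_q|<1$ and that $\beta_q(L)$ is strictly decreasing in $q$ for $L>0$. In particular, $f_q$ is an increasing analytic diffeomorphism of $\mathbb R$ onto $(0,1)$.

Set $L_i=f_{p_i}^{-1}(x_i)$. Let $\tau_i$ multiply $x_i$ by $e^{-(1-p_i)L_i}$ and every other coordinate by $e^{p_iL_i}$. By (4), $\tau_i$ maps the open simplex to itself and replaces $L_i$ by $-L_i$. It is an analytic involution that preserves $K$ and has fixed set $\{d_i=0\}$. In the $u$ coordinates, it exchanges the points with equal values of $K$ on each line parallel to $e_i$. Such chord reflections of convex curves go back to John (1941).

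Since $d_i=\partial_iK$, the measure $|d_i|\,\mathrm du$ is $\tau_i$-invariant. Moreover, $u_i=t_{p_i}(L_i)+\text{const}$ along each line parallel to $e_i$. These two facts give two expressions for the absolute Jacobian of $\tau_i$. It equals $\exp G_{p_i}(L_i)$, where
$$G_q(L)=\log\frac{f_q(L)-q}{q-f_q(-L)}=\log\frac{1+\beta_q(L)}{1-\beta_q(L)}.\tag{6}$$
Thus $G_q$ is odd, $G_{\bar q}=-G_q$, and $G_q(L)$ is strictly decreasing in $q$ for $L>0$.

**Lemma 1**

*If $q\le1/2$, then $G_q$ is concave and non-decreasing on $[0,\infty)$.*

*Proof.* As $G_{1/2}=0$, assume that $\delta=1-2q>0$, and write $G=G_q$. The function $M(L)=\bar qe^{-qL}+qe^{\bar qL}-1$ is positive for $L\neq0$. Direct expansion gives
$$e^{G(L)}=e^{\delta L}\frac{M(-L)}{M(L)},\qquad (MM''-M'^2)(L)=-q\bar q\,e^{\delta L}M(-L).$$
Therefore, for $L>0$,
$$G''(L)=\frac{q\bar q\,e^{-G(L)}}{M(-L)}\big\{e^{3G(L)-\delta L}-1\big\}.$$
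The function $3G(L)-\delta L$ vanishes at $0$. It tends to $-\infty$, because $G(L)\to\log(\bar q/q)$. Its second derivative is positive wherever the function is positive, so it has no positive maximum. Hence it is non-positive, and $G''\le0$. A bounded concave function on $[0,\infty)$ is non-decreasing. ∎

**Lemma 2**

*Let $m=3$, with $p$ not necessarily rational.*

*(a) For each $r>0$, every orbit in $S=\{K=r\}$ of the group generated by $\tau_1,\tau_2,\tau_3$ is dense in $S$.*

*(b) The periodic points of $\tau_1\tau_2$ are covered by countably many sets $\{g=0,\nabla g\ne0\}$ with $g$ analytic.*

*Proof.* (a) Suppose that an orbit is not dense, and call the components of the complement of its closure *gaps*. No point of $S$ is fixed by two of the reflections, so each gap is an open arc with distinct endpoints. The reflections permute the gaps and reverse the orientation of $S$.

If a gap contains a fixed point of $\tau_i$, then $\tau_i$ exchanges its endpoints, which therefore differ in the $u$ coordinates by a multiple of $e_i$. This can happen for at most one $i$. The three lines $\{x_i=p_i\}$ meet $S$ in six points, and consecutive points lie on different lines. Hence a gap contains at most one of these points. At each of the six points some $d_i$ is positive, and it stays positive on the two adjacent open arcs. So every gap is contained in one of the arcs $A_i=S\cap\{d_i>0\}$.

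Let $\sigma$ be the smooth finite measure on $S$ obtained by disintegrating $\mathrm du$ with respect to $K$. Then
$$\sigma(\tau_iE)=\int_E\exp G_{p_i}(L_i)\,\mathrm d\sigma.$$
If all $p_i<1/2$, the integrand exceeds 1 on $A_i$. A gap of maximal measure is then mapped to a larger one, which is absurd.

Otherwise we may assume that $q=p_2+p_3\le1/2$. Put $\ell=f_q^{-1}(x_2+x_3)=-L_1$ and $\sigma^*=e^{G_q(\ell)/2}\sigma$. The Jacobian of $\tau_1$ is $e^{G_q(\ell)}$, so $\tau_1$ preserves $\sigma^*$. We show that $\tau_2$ expands $\sigma^*$ on $A_2$.

Let $x\in A_2$, $L=L_2(x)>0$, $\ell=\ell(x)$ and $\ell'=\ell(\tau_2x)<\ell$. We claim that $\ell-\ell'\le2L$. Recall that $\sinh(cz)/\sinh(c'z)$ is even and non-decreasing in $|z|$ when $c\ge c'>0$. If $|\ell|\ge|\ell'|$, then (4) gives
$$\frac q2(\ell-\ell')\le\log\frac{1-f_q(\ell')}{1-f_q(\ell)}=p_2L<qL.$$
If $|\ell|\le|\ell'|$, then (5) gives
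$$\frac12(\ell-\ell')\le t_q(\ell)-t_q(\ell')=\log\frac{x_2+x_3}{e^{-L}x_2+x_3}<L.$$
This proves the claim.

By lemma 1, $G_q'$ is even, non-negative and non-increasing on $[0,\infty)$. Hence
$$G_q(\ell)-G_q(\ell')\le2G_q(L)<2G_{p_2}(L).$$
The Jacobian of $\tau_2$ relative to $\sigma^*$ is $\exp[G_{p_2}(L)-\{G_q(\ell)-G_q(\ell')\}/2]$, which thus exceeds 1 on $A_2$. The same holds for $\tau_3$ on $A_3$. Consequently every gap of maximal $\sigma^*$-measure lies in $A_1$. But its image under $\tau_1$ is also maximal and is disjoint from $A_1$, a contradiction.

(b) The maps $\tau_1$ and $\tau_2$ extend continuously to the edge $\{x_3=0,\ 0<x_1<1\}$. There they are decreasing involutions of $x_1$, with the different fixed points $p_1$ and $1-p_2$. Their product is an increasing homeomorphism other than the identity, so it has infinite order. Thus, for each $k\geq 1$, the fixed points of $(\tau_1\tau_2)^k$ are zeros of a non-zero analytic function. At each such zero, some partial derivative $g$ of that function, possibly of order zero, satisfies $g=0$ and $\nabla g\ne0$. ∎

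### Proof of theorem 1

Clearly (ii) implies (i). For $0<r<\infty$, we have $n\,d_ie^{-nK}1_{\{K<r\}}=-\partial_i(e^{-nK}-e^{-nr})_+$. Integrating by parts and using (3),
$$\int d_i\,x^{\mathbf n}\,\mathrm dH_r=\Big(\frac{n_i}n-p_i\Big)\int\big\{1-e^{-n(r-K)}\big\}\,x^{\mathbf n}\,\mathrm dH_r .$$
The same holds for $r=0$ and $r=\infty$, with the term in braces replaced by 0 and 1 respectively. Mixing over $r$ shows that (iii) implies (ii).

Now assume (i). For all $\mathbf n$, including $\mathbf n=0$,
$$\mathbb E[d_i\,x^{\mathbf n}]=0\quad\text{if } b_i=0,\qquad\text{and}\qquad b_i\,\mathbb E[\partial_ix^{\mathbf n}]\ge0 .\tag{7}$$

*Step 1: symmetry.* Write $p_i=k/l$ with $k,l$ positive integers, and let $\Psi=(x_i^kx_j^{l-k})_{j\ne i}$. Every monomial in $\Psi$ has the form $x^{\mathbf n}$ with $b_i=0$. Since $\Psi$ is bounded, (7) gives $\mathbb E[d_i\mid\Psi]=0$.

Let $I$ be a set of at least two indices, and let $F_I$ be the event that $x_j>0$ exactly for $j\in I$. If $i\in I$, this event is determined by $\Psi$, so $\mathbb E[d_i;F_I]=0$. Summing over $i\in I$ gives $(1-\sum_{i\in I}p_i)\,\mathbb P(F_I)=0$. Hence the law of $x$ is carried by the vertices and the open simplex.

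Let $Q$ be its restriction to the open simplex. We have just seen that $\int d_i\,\mathrm dQ=0$ for all $i$, so the part on the vertices is a multiple of $H_\infty$. On the open simplex, the fibres of $\Psi$ are the pairs $\{x,\tau_ix\}$. Therefore $|d_i|\,Q$ is $\tau_i$-invariant.

*Step 2: regularity.* Let $g\ge0$ be smooth with compact support in the open simplex, and let $B_n$ be the $n$th Bernstein polynomial of $d_ig$. Its coefficient of $x^{\mathbf n}$ is a non-negative multiple of $b_i$, so (7) gives $\mathbb E[\partial_iB_n]\ge0$. Bernstein polynomials of a smooth function converge in $C^1$, and $\partial_i$ is a polynomial vector field in $x$. Hence $\int\partial_i(d_ig)\,\mathrm dQ\ge0$. In the sense of distributions,
$$d_i\,\partial_iQ\le0.\tag{8}$$
In particular, $\partial_iQ$ is a Radon measure on $\{d_i\ne0\}$.

Let $O$ be the open set where at most one $d_i$ vanishes. As $\sum_i\partial_i=0$, all first derivatives of $Q$ are measures on $O$. So $Q$ has on $O$ a density $h$ of locally bounded variation.

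Near a point $x\ne p$ with $d_i=0$, choose $j$ with $d_j\ne0$. Then $\partial_jQ$ is a measure there, and $\partial_jd_i=-x_ix_j\neq 0$. Test $\partial_jQ$ against $\varepsilon g\,\chi(d_i/\varepsilon)$, where $g$ is supported near the point, $\chi\in C_c^\infty(\mathbb R)$ and $\chi'(0)=1$. Letting $\varepsilon\to0$ shows that $Q$ does not charge $\{d_i=0\}$ near the point. Thus
$$Q=c\,\delta_p+h\,\mathrm du .$$
Since $|d_i|\,Q$ and $|d_i|\,\mathrm du$ are both $\tau_i$-invariant, $h\circ\tau_i=h$ almost everywhere.

*Step 3: $h$ is a function of $K$.* For $m=2$ this is the invariance just proved. For $m\ge3$ we use two standard facts on functions of bounded variation (Ambrosio *et al.*, 2000, section 3.11 and theorem 3.77).

- In smooth coordinates, almost all one-dimensional sections have locally bounded variation, and the variation measure of a partial derivative is the integral of the variation measures of the sections.
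- On a smooth hypersurface, the direction of $Dh$ is $|Dh|$-almost everywhere normal to the hypersurface.

Note also that a function of bounded variation on a circle is almost everywhere constant if it is almost everywhere invariant under a group of diffeomorphisms with a dense orbit. Indeed, the average of its one-sided limits is invariant everywhere. It is then constant on a dense set, and hence constant.

If $m=3$, then $O$ is the complement of $p$. The last remark and lemma 2(a) show that $h$ is constant on almost every level curve of $K$.

Let $m\ge4$ and fix $i\ne j$. Use the coordinates $y=(x_i,x_j,1-x_i-x_j)$ and $w$, the vector of ratios of the remaining $x_l$. Then $K$ is the sum of the three-cell divergence $K_3(y)$ and a function of $w$. The maps $\tau_i,\tau_j$ fix $w$ and act on $y$ as three-cell reflections. The vector field
$$Y_{ij}=d_j\partial_i-d_i\partial_j$$
does not vanish on $O$ and is tangent to the circles on which $K_3$ and $w$ are constant. These circles are indexed by $m-2$ parameters, while the complement of $O$ has dimension $m-3$. So almost every circle lies in $O$.

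On almost every circle, the section of $h$ has bounded variation and is invariant under $\tau_i\tau_j$, which is an orientation-preserving analytic diffeomorphism. If its rotation number is irrational, its orbits are dense by Denjoy's theorem, and the section is constant. If the rotation number is rational, every finite invariant measure is carried by the periodic points (for both facts see Katok & Hasselblatt, 1995, chapters 11–12). This applies to the variation measure of the section. By lemma 2(b), the measure $Y_{ij}h$ on $O$ is therefore carried by countably many smooth hypersurfaces of the form $\{g(x_i,x_j)=0,\ \nabla g\neq0\}$.

Write $\partial_lh=\eta_l\,|Dh|$, where $\eta\ne0$ and $\sum_l\eta_l=0$. Put $c_{ij}=d_j\eta_i-d_i\eta_j$, so that $Y_{ij}h=c_{ij}|Dh|$. For $l\notin\{i,j\}$,
$$\partial_l\,g(x_i,x_j)=-x_l\,(x_ig_1+x_jg_2),$$
where $g_1,g_2$ are the partial derivatives of $g$. Consequently, at $|Dh|$-almost every point of $O$ and for every pair $i\ne j$,
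$$c_{ij}\ne0\quad\Longrightarrow\quad \eta_l/x_l\ \text{ is the same for all } l\notin\{i,j\}.\tag{9}$$

Suppose that $c_{ij}\ne0$ at such a point. Since $\sum_kc_{ik}=0$ and $c_{ii}=0$, there is $k\notin\{i,j\}$ with $c_{ik}\ne0$. The complements of $\{i,j\}$ and $\{i,k\}$ intersect, because $m\ge4$. By (9), $\eta_l/x_l$ is then the same for all $l\ne i$. By symmetry it is the same for all $l\ne j$, and hence for all $l$. Now $\sum_l\eta_l=0$ forces $\eta=0$, a contradiction.

Thus $Y_{ij}h=0$ on $O$ for all $i,j$. These fields span the tangent spaces of the level sets of $K$. In the coordinates $K$ and $(x-p)/|x-p|$, the set $O$ is the product of $(0,\infty)$ and a sphere with finitely many subspheres of codimension two removed. The second factor is connected, so $h=\varphi(K)$ almost everywhere for some function $\varphi$.

*Step 4: conclusion.* By (8), $d_i^2\varphi'(K)\le0$, so $\varphi$ has a non-increasing right-continuous version. Integrability gives $\varphi(\infty)=0$. Hence $\varphi$ is a mixture of indicators of intervals $(0,r)$, which proves (iii). ∎

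### Proof of proposition 1

Take a compact ball in the open simplex on which $|d_i|\ge2\delta>0$ for all $i$. Let $g\ne0$ be smooth and supported in this ball, with $\int x_ig\,\mathrm du=0$ for all $i$. For small $\varepsilon>0$, the function $h=e^{-K}+\varepsilon g$ is proportional to a positive density with mean $p$.

Condition (1) holds if $\int d_ix^{\mathbf n}h\,\mathrm du$ and $\int(\partial_ix^{\mathbf n})h\,\mathrm du$ both have the sign of $b_i$. For $\varepsilon=0$, both equal $Fb_i/(n+1)$, where $F=\int x^{\mathbf n}e^{-K}\mathrm du$. The perturbation adds $\varepsilon\int d_ix^{\mathbf n}g\,\mathrm du$ to the first and $-\varepsilon\int x^{\mathbf n}\partial_ig\,\mathrm du$ to the second. Each is at most $C\varepsilon F\rho$ in modulus, where $\rho=\mathbb P(|W-p_i|\ge2\delta)$ and $W$ is a beta variable with mean $p_i+b_i/(n+1)$ and parameters summing to $n+1$.

If $|b_i|<\delta(n+1)$, then $\rho\le\mathbb P(|W-\mathbb EW|\ge\delta)$. This decays exponentially in $n$, uniformly in the mean, whereas $|b_i|\ge cn^{-\kappa}$. If $|b_i|\ge\delta(n+1)$, use $\rho\le1$. In both cases $\rho\le C'|b_i|/(n+1)$, with $C'$ independent of $\mathbf n$. So (i) holds when $\varepsilon$ is small.

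Finally, $Y_{ij}=d_j\partial_i-d_i\partial_j$ is divergence free and $Y_{ij}x^{\mathbf n}=(d_jb_i-d_ib_j)x^{\mathbf n}$. Property (ii) holds for $e^{-K}$. If it held for $h$ too, we would get $\int x^{\mathbf n}\,Y_{ij}g\,\mathrm du=0$ for all $\mathbf n$, and hence $Y_{ij}g=0$. Then $g$ would be constant on each level set of $K$, as these are connected. Every level set meets $\{d_1=0\}$, so $g=0$, a contradiction. ∎

## Appendix B

### Characterizations of the Dirichlet process

Let $(\theta)_n$ denote the rising factorial. For $1\le k\le n$ put $v_{n,k}(\theta)=\theta^k/(\theta)_n$, extended by continuity to $[0,\infty]$. Let $\mathcal R_n$ be the span of $v_{n,1},\dots,v_{n,n}$. We have
$$v_{1,1}=1,\qquad v_{n,k}=n\,v_{n+1,k}+v_{n+1,k+1}.\tag{10}$$
So the spaces $\mathcal R_n$ increase, and we call their union $\mathcal R$.

Gnedin & Pitman (2006, theorem 12 and section 4.3) prove that every non-negative array satisfying (10) is a mixture of the arrays $(v_{n,k}(\theta))$, $\theta\in[0,\infty]$. We use this in the following form.

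**(GP)** *If $\Lambda$ is a linear functional on $\mathcal R$ with $\Lambda1=1$ and $\Lambda v_{n,k}\ge0$ for all $n,k$, then $\Lambda$ is integration against a probability $\pi$ on $[0,\infty]$.*

### Proof of theorem 2

For a mixture of the $\mathscr D_\theta$ and any grouping, property (ii) of theorem 1 holds with $Z(\mathbf n)$ equal to the posterior mean of $n/(\theta+n)$. This proves the "if" part and the last assertion.

Conversely, suppose that $\tilde P$ shrinks on every $\mathcal C_l$. Let $g$ be a polynomial in the cell masses of some $\mathcal C_l$. Such polynomials form a vector space, because the groupings are nested. Put $\bar g(\theta)=\int g\,\mathrm d\mathscr D_\theta$, a continuous function on $[0,\infty]$.

If $\bar g\equiv0$, then $\int ge^{-\theta K}\mathrm du=0$ for all $\theta>0$. By uniqueness of Laplace transforms, $\int g\,\mathrm dH_r=0$ for $0<r<\infty$. The values $\bar g(\infty)$ and $\bar g(0)$ give the same for $r=0$ and $r=\infty$. By theorem 1, $\mathbb E[g(\tilde P)]=0$. Hence $\Lambda\bar g:=\mathbb E[g(\tilde P)]$ defines a linear functional, with $\Lambda1=1$.

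For $g=x^{\mathbf n}$, we have $\bar g=\prod_i(\theta p_i)_{n_i}/(\theta)_n\in\mathcal R_n$. Label the $k$ cells of $\mathcal C_l$ with the smallest probabilities as $1,\dots,k$, and take
$$g_l=\frac{x_1^{n-k+1}x_2\cdots x_k}{(n-k)!\;p_1\cdots p_k}\ge0.$$
As $l\to\infty$, the probabilities $p_1,\dots,p_k$ tend to zero, so $\bar g_l\to v_{n,k}$ in the finite-dimensional space $\mathcal R_n$. Therefore $v_{n,k}$ belongs to the domain of $\Lambda$, and $\Lambda v_{n,k}\ge0$.

By (GP), $\mathbb E[g(\tilde P)]=\int\bar g\,\mathrm d\pi$ for all $g$. So on each $\mathcal C_l$ the cell masses have the same law as under $\int\mathscr D_\theta\,\pi(\mathrm d\theta)$. For any Borel set $B$ there are unions of cells $B_l$ with $P_0(B\triangle B_l)\to0$. Under either law, $\mathbb E|\tilde P(B)-\tilde P(B_l)|\le P_0(B\triangle B_l)$. Hence all finite-dimensional distributions agree. ∎

### Proof of theorem 3

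Put $\xi_i=\xi(C_i)$ and apply theorem 1. If $H_\infty$ had positive weight, each $\xi_i$ would vanish with positive probability. By independence so would $\xi(\mathbb R)$, which is excluded. Thus $x$ has law $c\,\delta_p+\varphi(K)\,\mathrm du$, with $\varphi$ non-increasing and right-continuous.

The variables $w_1=u_1-u_2$ and $w_2=(u_j-u_m)_{3\le j<m}$ are independent. The events $\{w_1=0\}$ and $\{w_2=0\}$ and their intersection all have probability $c$, so $c\in\{0,1\}$. If $c=1$, then $x$ is constant. Assume that $c=0$.

Let $q=p_1+p_2$ and $t=\operatorname{logit}(x_1+x_2)$. Then $\mathrm du=\mathrm dt\,\mathrm dw_1\,\mathrm dw_2$. The chain rule for the divergence gives $K=k_0(t)+k_1(w_1)+k_2(w_2)$, where $k_0$ is the two-cell divergence with prior guess $(q,\bar q)$. Let $\lambda$ be the image of $\mathrm dt$ under $k_0$. The density of $(w_1,w_2)$ is $\varphi_1(k_1+k_2)$, where
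$$\varphi_1(s)=\int\varphi(s+r)\,\lambda(\mathrm dr)$$
is finite, non-increasing and right-continuous on $(0,\infty)$.

The images of $\mathrm dw_1$ and $\mathrm dw_2$ under $k_1$ and $k_2$ are equivalent to Lebesgue measure on $(0,\infty)$. By independence, $\varphi_1(s+s')$ is almost everywhere the product of a function of $s$ and a function of $s'$. With right-continuity, this gives $\varphi_1(s)\varphi_1(s+2s')=\varphi_1(s+s')^2$ for all $s,s'>0$. Since $\varphi_1$ is monotone and not identically zero, $\varphi_1(s)=Ce^{-\theta s}$. Integrability gives $\theta>0$.

It remains to recover $\varphi$ from $\varphi_1$. The Laplace transform of $\lambda$ is the beta integral
$$\hat\lambda(z)=\frac{\Gamma(qz)\,\Gamma(\bar qz)}{\Gamma(z)\,q^{qz}\,\bar q^{\,\bar qz}}.$$
The function $g(s)=\varphi(s)-Ce^{-\theta s}/\hat\lambda(\theta)$ satisfies, for $s>0$,
$$\int g(s+r)\,\lambda(\mathrm dr)=0,\qquad \int|g(s+r)|\,\lambda(\mathrm dr)\le2C.$$

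Now $(1+z)^{-2}/\hat\lambda(z)$ is holomorphic on $\operatorname{Re}z>-1$. By Stirling's formula it is $O(|z|^{-3/2})$ as $z\to\infty$ in $\operatorname{Re}z\ge-1/2$. It is therefore the Laplace transform of a function $\omega(r)=O(e^{-r/2})$ on $(0,\infty)$, and $(\omega*\lambda)(r)=re^{-r}$. Fubini's theorem gives $\int_0^\infty g(s+r)\,re^{-r}\,\mathrm dr=0$, that is,
$$\int_s^\infty(y-s)\,e^{-y}g(y)\,\mathrm dy=0\qquad\text{for all } s>0.$$
Differentiating twice gives $g=0$ almost everywhere. So $x$ is Dirichlet with parameter $\theta p$.

Finally, let $\tilde P$ be a normalized HRMI. The $\xi_i$ are then independent and non-degenerate, so $x$ is not constant. We finish with the argument of Kotlarski (1967). Let $\chi_i$ be the characteristic function of $\log\xi_i$ divided by that of the logarithm of a gamma variable with shape $\theta p_i$; the latter never vanishes. Since $x$ is Dirichlet,
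$$\chi_1(s)\,\chi_2(s')\,\chi_3(-s-s')=1.$$
Setting $s$ or $s'$ equal to zero gives $\chi_1=\chi_2=1/\chi_3(-\,\cdot)$, so $\chi_1$ is a continuous character of $\mathbb R$. Hence $\xi_1$ is a multiple of a gamma variable, and $a\psi(s)=\theta\log(1+s/s_0)$ for some $s_0>0$. Thus $\tilde P$ has law $\mathscr D_\theta$. ∎

### Proof of theorem 4

The Dirichlet process clearly satisfies (2). Conversely, assume (2).

*Step 1: the law of $N_n$.* The function $v_{n+1,n+1}$ has a pole at $-n$, so it does not belong to $\mathcal R_n$. Hence the $v_{n,n}$ form a basis of $\mathcal R$, and we may define a linear functional by $\Lambda v_{n,n}=\mathbb P(N_n=n)$. With $s_{n,k}$ the unsigned Stirling numbers of the first kind, put
$$\Delta_n(q)=\mathbb E[q^{N_n}]-\Lambda\Big[\frac{(\theta q)_n}{(\theta)_n}\Big]=\sum_{k=1}^n\big\{\mathbb P(N_n=k)-s_{n,k}\Lambda v_{n,k}\big\}q^k.$$
This polynomial has degree less than $n$ and vanishes at 0 and 1. In particular, $\Delta_1=0$.

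Suppose that $\Delta_1=\dots=\Delta_n=0$, and let $q=P_0(B)=k/n$ with $0<k<n$. The polynomial $(y-q)y^k(1-y)^{n-k}$ has degree $n+1$. By (2), it has mean zero when $y=\tilde P(B)$, whose moments are $\mathbb E[q^{N_j}]$. It also has mean zero under each beta law with parameters $(\theta q,\theta\bar q)$, whose moments are $(\theta q)_j/(\theta)_j$. Applying $\Lambda$ to the second identity and subtracting it from the first gives $\Delta_{n+1}(k/n)=0$. So $\Delta_{n+1}$ has $n+1$ zeros and vanishes identically.

By induction, $\mathbb P(N_n=k)=s_{n,k}\Lambda v_{n,k}$ for all $n,k$. By (GP), there is a probability $\pi$ such that each $N_n$ has the same law as under $\int\mathscr D_\theta\,\pi(\mathrm d\theta)$. Under $\mathscr D_\theta$, $N_n/\log n\to\theta$ almost surely (Korwar & Hollander, 1973; the cases $\theta=0,\infty$ are trivial). Hence the law of $N_n/\log n$ converges to $\pi$ on $[0,\infty]$.

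*Step 2: $\pi$ is a point mass.* Given $\xi$, generate the sample as the successive marks of a Poisson process on $\mathbb R^+\times\mathbb R$ with intensity $\mathrm ds\,\xi(\mathrm dy)$. Unconditionally, the number $N(s)$ of distinct marks up to time $s$ is Poisson with mean $a\psi(s)$. If $U_n$ is the $n$th arrival time, then $N_n=N(U_n)$ and $U_n/n\to1/\xi(\mathbb R)$.

Suppose that $\pi$ is not a point mass. Then there are $0<\theta_1<\theta_2<\infty$ and $\varepsilon>0$ such that $[0,\theta_1)$ and $(\theta_2,\infty]$ both have $\pi$-measure greater than $2\varepsilon$. Choose an integer $R$ with $\mathbb P(n/R\le U_n\le Rn)>1-\varepsilon$ for all large $n$. For all large $n$,
$$\mathbb P\{N(n/R)<\theta_1\log n\}>\varepsilon,\qquad \mathbb P\{N(Rn)>\theta_2\log n\}>\varepsilon.$$
Chebyshev's inequality for the Poisson law then gives
$$\limsup_n\frac{a\psi(n/R)}{\log n}\le\theta_1,\qquad \liminf_n\frac{a\psi(Rn)}{\log n}\ge\theta_2.$$
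Replacing $n$ by $R^2n$ in the first inequality contradicts the second. So $\pi=\delta_\theta$ for some $\theta$.

*Step 3: identification of $\psi$.* Put $\mu_j(s)=\int v^je^{-sv}\nu(\mathrm dv)$. The probability that the ties in a sample of size $n$ form a given partition with block sizes $n_1,\dots,n_k$ is
$$\Pi(n_1,\dots,n_k)=\frac{a^k}{\Gamma(n)}\int_0^\infty s^{n-1}e^{-a\psi(s)}\prod_{j=1}^k\mu_{n_j}(s)\,\mathrm ds$$
(Pitman, 2003). Since $\Pi(2)$ and $\Pi(1,1)$ are positive, $0<\theta<\infty$.

The laws of $N_3$ and $N_4$ determine $\Pi$ for $n=4$, because $\Pi(3,1)=\Pi(3)-\Pi(4)$. These values therefore agree with those of $\mathscr D_\theta$. In particular, $\Pi(2,2)$, $\Pi(2,1,1)$ and $\Pi(1,1,1,1)$ equal $\theta^k/(\theta)_4$ for $k=2,3,4$ respectively. Hence
$$\frac{a^2}6\int_0^\infty s^3e^{-a\psi}\,(\theta\mu_2-a\mu_1^2)^2\,\mathrm ds=\theta^2\,\Pi(2,2)-2\theta\,\Pi(2,1,1)+\Pi(1,1,1,1)=0.$$
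It follows that $(1/\psi')'=\mu_2/\mu_1^2=a/\theta$. Since $\psi$ is finite and $\psi(0+)=0$, we obtain $a\psi(s)=\theta\log(1+s/s_0)$ for some $s_0>0$. Thus $\tilde P$ has law $\mathscr D_\theta$. ∎
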